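# The Exact Price of Prior Information in Low-Multilinear-Rank Tensor Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Below the computational threshold of the spiked tensor model, higher-order orthogonal iteration (HOOI) can still reconstruct the signal if prior information supplies a good initialization. This work determines, with the exact constant, how much prior information is needed when it may depend arbitrarily on the signal. The signal splits into orthogonally indecomposable blocks. For tensors of order $d$ and side $N$, a block of spectral norm $\beta_j$ costs $\kappa_d N\beta_j^{-2/(d-2)}$ nats, with $\kappa_d$ explicit. These prices add, so the smallest error under a given budget is the value of a knapsack problem. The lower bound holds for all estimators that combine adaptive contractions with a low-degree polynomial, and it is attained in nearly linear time. We also find the order of the price for every fixed number of iterations.

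## 1 Introduction

Multi-way data rarely come alone. An earlier experiment, a few labels or a second modality often says something about the factors that a tensor decomposition is meant to find. Such knowledge matters most when the data determine the signal but no known efficient algorithm can extract it.

In the present work, we measure this knowledge in nats and compute how many nats reconstruction requires. Section 1.1 states the question, Section 1.2 reviews earlier work, and Section 1.3 summarizes the answer.

### 1.1 Estimation Below the Computational Threshold

Lebeau, Chatelain and Couillet (2025) study the general spiked tensor model

$$\mathcal T=\mathcal P+\tfrac1{\sqrt N}\mathcal N,\qquad \mathcal P=\beta\,[\![\mathcal H;X^{(1)},\dots,X^{(d)}]\!],\qquad d\ge3. \tag{1}$$

Here $\mathcal N$ has independent standard Gaussian entries, $\|\mathcal H\|_F=1$, and the factors $X^{(\ell)}$ have orthonormal columns. They locate the phase transitions of truncated multilinear SVD at $\beta=\Theta(N^{(d-2)/4})$. They then observe that HOOI remains useful in the regime

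$$1\ll\beta\ll N^{(d-2)/4} \tag{2}$$

if prior information is available, and give a condition on the initialization for one iteration to suffice.

How far can this requirement be weakened? One could run more iterations, or replace HOOI by another algorithm. One could also use prior information that is not an initialization at all. It might describe subspaces, couple different modes, or be encoded so that recovering one component unlocks the next. We give a lower bound which allows for all such encodings, and an algorithm which meets it.

### 1.2 Related Work

The rank-one model is due to Montanari and Richard (2014). Zhang and Xia (2018) identify its statistical and computational regimes at general multilinear rank. Without prior information, extra running time can be traded for signal strength (Wein et al., 2019; Kothari and Xu, 2025; Li, 2025), but no polynomial-time algorithm is known in regime (2).

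Specific forms of prior information are well understood. Montanari and Richard (2014) run approximate message passing from a noisy copy of the spike, and Lesieur et al. (2017) allow a prior with non-zero mean. Our recursion (5) is the small-overlap limit of the corresponding state evolution. Huang et al. (2022) show that power iteration converges from an independent start of overlap $\rho$ when $\beta\rho^{d-2}\gg1$. These works do not exclude cheaper forms of prior information. Brennan and Bresler (2020) use hardness under leakage about the planted structure as a hypothesis for reductions.

Low-degree lower bounds for estimation were introduced by Schramm and Wein (2022). For spiked tensors, they were obtained by Kunisky et al. (2024), Fu and Sohn (2026) and Tsirkas et al. (2026). Li (2026) and Fu et al. (2026) match the error of message passing in spiked matrix models. These results need independence, invariance or other structure in the prior, which conditioning on arbitrary information destroys. Lower bounds for adaptive queries, without prior information, are proved by Simchowitz et al. (2018) for matrices and by Khoury (2026) for cubic tensors.

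Our proof borrows several ideas. Jensen's inequality is used as in Schramm and Wein (2022), after conditioning on auxiliary observations as in Li (2026). Conditioning on an iteration before a second-moment computation follows Bolthausen (2019). Bounding alignment and information by each other follows Simchowitz et al. (2018). Lemma 12 is a measure decomposition in the spirit of Eldan (2020), obtained from the classical optimality conditions of Csiszár (1974) and Lindsay (1983).

### 1.3 Summary of Contributions

Throughout, all dimensions equal $N$ and (2) holds. The core $\mathcal H\in\mathbb R^{r_1\times\dots\times r_d}$ is fixed and has multilinear rank $(r_1,\dots,r_d)$. The factors are independent and uniformly distributed. Estimators may know $\mathcal H$ and $\beta$. Set

$$s=\beta^{-2/(d-2)},\qquad \omega=s\sqrt N,\qquad \kappa_d=\frac{d(d-2)}{2(d-1)^{(d-1)/(d-2)}}.$$

Regime (2) says that $s\to0$ and $\omega\to\infty$.

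Split $\mathcal H$ into indecomposable blocks $\mathcal H_1,\dots,\mathcal H_m$ (Definition 1). With $\|\cdot\|$ the spectral norm, define their *prices* and the associated knapsack value by

$$c_j=\kappa_d\|\mathcal H_j\|^{-2/(d-2)},\qquad \Phi(c)=\max\Big\{\sum_{j\in J}\|\mathcal H_j\|_F^2\ :\ J\subset[m],\ \sum_{j\in J}c_j\le c\Big\}. \tag{3}$$

Our contributions are as follows.

- With $cNs$ nats of arbitrary prior information, no admissible estimator has relative mean squared error asymptotically below $1-\Phi(c)$ (Theorem 7). Admissible estimators include HOOI started from the prior information and all polynomials of degree $o(\omega)$.
- This error is attained in time $O(N^d\log N)$ with $c'Ns$ nats, for any $c'>c$ (Theorem 9).
- With only $t$ iterations, the price has order $N\beta^{-2\alpha_t}$, where $\alpha_t=\sum_{i=1}^t(d-1)^{-i}$ (Theorem 11).

For a rank-one signal of order three, the results read as follows.

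| Requirement | Prior information (nats) |
|---|---|
| Initialization condition of Lebeau et al. | $\gg N\beta^{-1/2}$ |
| Recovery in one iteration | threshold of order $N\beta^{-1}$ |
| Recovery in two iterations | threshold of order $N\beta^{-3/2}$ |
| Recovery by any admissible estimator | sharp threshold at $\frac38N\beta^{-2}$ |

Section 2 gathers notation and tools. Section 3 presents the lower bound and Section 4 the algorithms. We conclude in Section 5. The main proofs are in the appendices.

## 2 Preliminaries on Tensors and Information

### 2.1 General Notations

We write $[n]=\{1,\dots,n\}$. The norms $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. Operations on tuples such as $X=(X^{(1)},\dots,X^{(d)})$ act mode by mode, and $\|X\|_F^2=\sum_\ell\|X^{(\ell)}\|_F^2$. Projectors are orthogonal, and $Q^\perp=I-Q$.

The letter $C$ denotes constants that depend only on $d$, $\mathcal H$ and other fixed parameters. Inequalities are meant for large $N$. An event holds *with high probability* (w.h.p.) if its probability tends to one. Logarithms are natural.

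### 2.2 Tensors, Blocks and Projections

The contraction of $\mathcal A$ on vectors is $\mathcal A(u_1,\dots,u_d)$, and a dot marks a mode left free. The spectral norm $\|\mathcal A\|$ is its maximum over unit vectors. The unfolding of $\mathcal T$ along mode $\ell$ is $T^{(\ell)}$, and its column space is the $\ell$-th singular subspace. We use that $\|\mathcal N\|\le C\sqrt N$ w.h.p. (Tomioka and Suzuki, 2014).

**Definition 1 (Blocks).** A tensor is *decomposable* if it is the sum of two non-zero tensors whose $\ell$-th singular subspaces are orthogonal for every $\ell$. By repeated splitting, we fix a decomposition $\mathcal H=\mathcal H_1+\dots+\mathcal H_m$ into indecomposable *blocks* with mutually orthogonal singular subspaces.

After a change of bases, the blocks occupy disjoint sets of coordinates in each mode. Each has full multilinear rank on its own coordinates. We denote by $X_j$ the columns of $X$ belonging to block $j$, and set

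$$\mathcal P_j=\beta[\![\mathcal H_j;X]\!],\qquad s_j=\|\mathcal P_j\|^{-2/(d-2)},\qquad\text{so that}\quad \kappa_ds_j=c_js .$$

**Lemma 2.** *For tensors $\mathcal A,\mathcal B$, matrices $M_i$ and modes $k\ne l$, the quantity $|\langle\mathcal A,(\bigotimes_iM_i)\mathcal B\rangle|$ is at most each of*

$$\|\mathcal A\|\|\mathcal B\|\,\|M_k\|\prod_{i\ne k}\|M_i\|_*\qquad\text{and}\qquad\|\mathcal A\|\|\mathcal B\|\,\|M_k\|_F\|M_l\|_F\prod_{i\ne k,l}\|M_i\|_* .$$

*Proof.* Expand the matrices measured in nuclear norm by their SVDs. Contracting $\mathcal A$ and $\mathcal B$ on unit vectors leaves vectors $a,b$, or matrices $A,B$, of norms at most $\|\mathcal A\|$ and $\|\mathcal B\|$. It remains to bound $a^\top M_kb$ and $\operatorname{Tr}(A^\top M_kBM_l^\top)$ by Cauchy–Schwarz. ∎

Let $Q$ be a tuple of projectors onto subspaces $V^{(\ell)}\subset\mathbb R^N$. Expand $\bigotimes_\ell(Q^{(\ell)}+Q^{(\ell)\perp})$, and let $\Pi^{\le1}$, $\Pi^{=2}$, $\Pi^{\ge3}$ collect the terms with at most one, exactly two, and at least three factors $Q^{(\ell)\perp}$. Then

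$$\Pi^{\le1}=\sum_\ell Q^{(1)}\otimes\dots\otimes\underset{\text{mode }\ell}{I}\otimes\dots\otimes Q^{(d)}-(d-1)\bigotimes_\ell Q^{(\ell)}. \tag{4}$$

The range of $\Pi^{\le1}$ is the sum of the spaces $V^{(1)}\otimes\dots\otimes\mathbb R^N\otimes\dots\otimes V^{(d)}$, so it grows with the subspaces. The tensor $\Pi^{\le1}\mathcal T$ determines every contraction of $\mathcal T$ on $d-1$ vectors taken from them.

### 2.3 Tools from High-Dimensional Probability

We use *Gaussian conditioning* in the following form. Suppose increasing projectors $\Pi_0,\Pi_1,\dots$ are each chosen from the earlier projections of $\mathcal N$ and from variables independent of $\mathcal N$. Given these variables and the projections up to $\Pi_t\mathcal N$, the tensor $\Pi_t^\perp\mathcal N$ is standard Gaussian on the range of $\Pi_t^\perp$. This follows by induction from the independence of orthogonal Gaussian components.

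A *frame law* is the law of $d$ independent uniform orthonormal frames of bounded size, each in a subspace of $\mathbb R^N$ of bounded codimension. Given some of the $X_j$, any collection of the others follows a frame law.

**Lemma 3.** *Let $\nu$ be a frame law.*

1. *Uniformly in $Z$, we have $\int e^{\langle X,Z\rangle}d\nu\le\exp\big((1+o(1))\|Z\|_F^2/2N\big)$.*
2. *If $F$ is $L$-Lipschitz for the Frobenius norm, then $\nu(F>\int F\,d\nu+t)\le e^{-Nt^2/(CL^2)}$ for $t>0$.*

*Proof.* An $n\times r$ matrix $G$ with independent centered Gaussian entries of variance $1/n$ equals $X(G^\top G)^{1/2}$, with $X$ uniform and independent of $G^\top G$. Hence $\mathbb E[G\mid X]=a_nX$ for scalars $a_n\to1$, and Jensen's inequality gives the first claim. The second is concentration on products of special orthogonal groups (Meckes, 2019, Chapter 5), applied to the first columns. ∎

**Lemma 4 (Information and alignment).** *Let $X$ have density $\varphi$ with respect to a frame law $\nu$, and fix $\eta\in(0,1)$. Each of the following holds with probability at least $1-2N^{-2}$.*

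1. *For a given tuple $Q$ of projectors of total rank $k$,*
$$\log\varphi(X)\ge\tfrac{(1-\eta)N}2\|QX\|_F^2-C(k+\log N).$$
2. *Let $y=v(X)+g$, with $g$ independent and standard Gaussian, and let $\varphi'$ be the density of $X$ given $y$. Then*
$$\log\varphi'(X)\le\log\varphi(X)+\tfrac{1+\eta}2\|v(X)\|^2+C\log N.$$

*Proof.* Let $\psi(X)=\exp(\frac{(1-\eta)N}2\|QX\|_F^2)$. The identity $e^{\|x\|^2/2}=\mathbb E e^{\langle g,x\rangle}$ and Lemma 3 give $\int\psi\,d\nu\le C^k$. Since $\mathbb E[\psi(X)/\varphi(X)]\le\int\psi\,d\nu$, Markov's inequality proves the first claim.

For the second, Bayes' rule gives $\varphi'(X)/\varphi(X)=e^{\|v\|^2/2+\langle v,g\rangle}/L(y)$, where $L$ is the density of $y$ with respect to the standard Gaussian law. Both $1/L(y)$ and $e^{\eta\langle v,g\rangle-\eta^2\|v\|^2/2}$ have mean one. Apply Markov's inequality to each. ∎

## 3 A Lower Bound under Arbitrary Prior Information

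### 3.1 Prior Information and Admissible Estimators

**Definition 5 (Prior information).** *Prior information* is a random variable $A$, with values in a standard Borel space, such that $(A,X)$ is independent of $\mathcal N$. It *costs at most* $b_N$ if the law of $X$ given $A$ has a density $\varphi_A$ with respect to the uniform law, and $\log\varphi_A(X)\le b_N$ w.h.p.

Any message with $M$ possible values costs at most $\log M+\log N$. Indeed $\varphi_a\le1/\mathbb P(A=a)$, so $\mathbb E\varphi_A(X)\le M$. Independent randomness can be included in $A$ at no cost.

**Definition 6 (Admissible estimator).** An estimator receives $A$ and adaptively requests $K$ contractions $\mathcal T(u_1,\dots,\cdot,\dots,u_d)\in\mathbb R^N$. It outputs a tensor $\hat{\mathcal P}$ whose entries are polynomials of degree at most $D$ in all the entries of $\mathcal T$. The requests and the coefficients are arbitrary measurable functions of $A$ and of the answers already received. The estimator is *admissible* if

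$$K\log N\ll Ns\qquad\text{and}\qquad D\ll\omega .$$

No limit is placed on the computation spent decoding $A$ or processing the answers. Since $Ns\gg\sqrt N$, HOOI with bounded ranks, started from any function of $A$, is admissible for at least $\sqrt N/\log N$ iterations. If $\beta\le N^{(d-2)/4-\varepsilon}$, the degree can be a power of $N$.

### 3.2 The Knapsack Bound

**Theorem 7 (Price of prior information).** *Let $c\ge0$. For all prior information of cost at most $cNs$ and every admissible estimator,*

$$\liminf_{N\to\infty}\frac{\mathbb E\|\hat{\mathcal P}-\mathcal P\|_F^2}{\beta^2}\ge1-\Phi(c).$$

*Proof.* See Appendix B. ∎

Below the cheapest price, no admissible estimator improves on $\hat{\mathcal P}=0$. Above it, information spent on one block cannot be used again for another, however it is encoded.

The constant has a simple interpretation. Holding a squared alignment $ps_j$ with block $j$ in every mode requires $\frac d2Ns_jp$ nats. Contractions on directions with this alignment supply at most $\frac d2Ns_jp^{d-1}$ nats. Prior information must cover the largest deficit along the way, and

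$$\max_{p\ge0}\ \tfrac d2\,(p-p^{d-1})=\kappa_d .$$

The main work is to show that polynomials, which see the whole tensor, cannot reduce this deficit. We disclose auxiliary information that makes the conditional law of $X$ sub-Gaussian, at an arbitrarily small relative cost. The resulting variance proxy is too large for a sharp bound. Lemma 13 restores the exact constant for the overlap of two independent samples, which is all the second-moment computation needs.

**Remark 8 (Comparison with guessing).** One can replace $b$ nats of prior information by a search over $e^b$ messages. This cannot explain Theorem 7. In the rank-one case, time $\exp(\tilde O(\omega^2))$ already suffices without prior information (Wein et al., 2019), whereas the price has order $Ns=\omega\sqrt N\gg\omega^2$. In particular, the price exceeds $\sqrt N$ throughout regime (2), however close $\beta$ is to its upper end.

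## 4 Numerical Estimation at the Optimal Price

### 4.1 A Matching Algorithm

**Theorem 9 (Attainability).** *Let $c'>c\ge0$. There exist prior information of cost at most $c'Ns$ and an estimator with $K=O(\log N)$, $D=0$ and running time $O(N^d\log N)$ such that*

$$\mathbb E\|\hat{\mathcal P}-\mathcal P\|_F^2/\beta^2\to1-\Phi(c).$$

*Proof.* See Appendix C. ∎

Almost all of the budget buys *seeds*, which are noisy copies of the factors of a best rank-one approximation of each selected block. The algorithm keeps the seeds in every iterate. Their rescaled squared alignment then follows

$$p_{t+1}=\alpha+\theta p_t^{d-1}, \tag{5}$$

with $\theta$ arbitrarily close to one. For such $\theta$, the sequence diverges when $\alpha>2\kappa_d/d$. A matrix power iteration next finds one direction of the block. An arbitrarily small further budget spreads this direction through the whole block, and one HOOI step finishes.

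**Remark 10 (Unfoldings do not determine the price).** Consider the cores

$$\tfrac1{\sqrt3}\big(\sqrt2\,e_1^{\otimes3}+e_2^{\otimes3}\big)\qquad\text{and}\qquad\tfrac1{\sqrt3}\big(e_1\otimes e_1\otimes e_2+e_1\otimes e_2\otimes e_1+e_2\otimes e_1\otimes e_1\big).$$

All their unfoldings have squared singular values $2/3$ and $1/3$, so their truncated multilinear SVDs have the same phase transitions.

The first core has two blocks. Its optimal error falls from $1$ to $1/3$ at $c=9/16$, and to $0$ at $c=27/16$. The second has tensor rank three, hence is indecomposable, and its spectral norm is $2/3$. Its optimal error falls directly from $1$ to $0$ at $c=27/32$.

### 4.2 The Price of Few Iterations

A *$t$-round estimator* requests $t$ batches of boundedly many contractions. Each batch depends on $A$ and on the earlier batches. It outputs matrices $\hat U^{(\ell)}$ with $r_\ell$ orthonormal columns. An example is given by $t$ iterations of HOOI with simultaneous updates, as in Lebeau et al. (2025), started from a function of $A$.

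**Theorem 11 (Price of $t$ iterations).** *Fix $t\ge1$ and let $\alpha_t=\sum_{i=1}^t(d-1)^{-i}$.*

1. *If $A$ costs at most $b_N\ll N\beta^{-2\alpha_t}$, every $t$-round estimator has $\|X^{(\ell)\top}\hat U^{(\ell)}\|_F\to0$ in probability for all $\ell$.*
2. *If $b_N\gg N\beta^{-2\alpha_t}$, some $A$ of cost at most $b_N$ and some $t$-round estimator give $\frac1{r_\ell}\|X^{(\ell)\top}\hat U^{(\ell)}\|_F^2\to1$ in probability for all $\ell$.*

*Proof.* See Appendix D. ∎

Since $\alpha_t<1/(d-2)$, no bounded number of iterations suffices at the optimal price.

The condition of Lebeau et al. (2025, Section 4.1) asks that contractions of $\mathcal P$ on $d-1$ initial factors have norm $\gg\beta^{1/2}$. This forces a squared alignment $\gg\beta^{-1/(d-1)}$ in some mode. By Lemma 4, it costs $\gg N\beta^{-1/(d-1)}$ nats. Theorem 11 shows that, for one iteration, the exponent of $\beta$ can be doubled and cannot be improved further.

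## 5 Concluding Remarks

Below the computational threshold, the value of prior information is governed by the indecomposable blocks of the signal and their spectral norms. Each block has a sharp price and these prices add. Among all forms of prior information, noisy copies of a few directions are optimal to first order.

Theorem 7 is unconditional, but it concerns the class of Definition 6 and not all polynomial-time algorithms. It does not cover information that depends on the noise. The behavior exactly at the jumps of $\Phi$, unequal dimensions, and the regime $\beta=\Theta(1)$ are left open.

## Appendix A. More Tools

### A.1 Sub-Gaussian Decomposition

For $\lambda>0$, let $k(x,\theta)=\exp(\lambda\langle x,\theta\rangle-\lambda\|\theta\|^2/2)$.

**Lemma 12.** *Let $x\sim\mu$ take values in a closed Euclidean ball. There are a random vector $\Theta$, coupled with $x$, and a positive function $Z$ with the following properties.*

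1. *The law of $x$ given $\Theta$ is $k(x,\Theta)\mu(dx)/Z(x)$.*
2. *For every $\theta$, we have $\int k(x,\theta)\mu(dx)/Z(x)\le1$.*
3. *For every $h$, we have $\mathbb E[e^{\langle x-\Theta,h\rangle}\mid\Theta]\le e^{\|h\|^2/2\lambda}$.*

*Proof.* For a probability measure $\pi$ on the ball, let $Z_\pi(x)=\int k(x,\theta)\pi(d\theta)$. By weak compactness, some $\pi$ maximizes $\int\log Z_\pi\,d\mu$. Set $Z=Z_\pi$ and $g(\theta)=\int k(x,\theta)\mu(dx)/Z(x)$.

Differentiating along $(1-t)\pi+t\delta_\theta$ at $t=0$ gives $g\le1$ on the ball. Projecting $\theta$ onto the ball can only increase $k(x,\theta)$, so $g\le1$ everywhere. Since $\int g\,d\pi=1$, we have $g=1$ $\pi$-almost everywhere.

Given $x$, draw $\Theta$ from $k(x,\theta)\pi(d\theta)/Z(x)$. Bayes' rule gives the first claim. The third follows from $g(\Theta+h/\lambda)\le1$ and

$$k(x,\theta+h/\lambda)=k(x,\theta)\,e^{\langle x-\theta,h\rangle-\|h\|^2/2\lambda}.\qquad∎$$

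By the measurable maximum theorem, $\pi$ can be chosen as a measurable function of $\mu$.

### A.2 Sharp Overlap Tails

**Lemma 13.** *Fix $\eta,a\in(0,1)$. Let $\nu$ be a frame law, and let $\mu$ be a probability measure on its support such that*

$$\int e^{\langle X-\Theta,Z\rangle}d\mu\le e^{\|Z\|_F^2/2\eta N}\quad\text{for all }Z.$$

*Let $Q$ be a tuple of projectors with $\|Q^\perp\Theta\|_F^2\le N^{-1/2}$. There are sets $G_1,G_2$ with $\nu(G_1^c)\le e^{-N/C}$ and $\mu(G_2^c)\le CN^{-1/2}$ such that*

$$\int\exp\Big(\tfrac{aN}2\|X^\top Q^\perp X'\|_F^2\Big)\mu(dX)\le C\qquad\text{for all }X'\in G_1\cap G_2 .$$

*Proof.* Put $\Delta=Q^\perp\Theta$, $\xi=Q^\perp X-\Delta$ and $\psi(Z)=\log\int e^{\langle\xi,Z\rangle}d\mu$. The hypothesis implies that $\xi$ is centered, so $\psi$ is convex with $0\le\psi(Z)\le\|Z\|_F^2/2\eta N$. Apply $\psi(Z+H)\ge\psi(Z)+\langle\nabla\psi(Z),H\rangle$ with $\|H\|_F=\|Z\|_F$ to get

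$$\|\nabla\psi(Z)\|_F\le2\|Z\|_F/\eta N .$$

For a tuple $B$ of square matrices, the function $F_B(X')=\psi(\sqrt NX'B^\top)$ is therefore $(2\|B\|_F^2/\eta)$-Lipschitz on frames.

Each $\xi^{(\ell)}$ has operator norm at most $1+N^{-1/4}$. For $u\ge1$, Jensen's inequality and Lemma 3(1) give

$$\int e^{uF_B}d\nu\le\iint e^{u\sqrt N\langle\xi B,X'\rangle}\,d\nu\,d\mu\le e^{(1+o(1))u^2\|B\|_F^2/2}. \tag{6}$$

In particular, $\int F_B\,d\nu\le(1+o(1))\|B\|_F^2/2$.

Fix $a'\in(a,1)$ and $u>1$ with $ua'<1$. Lemma 3(2) gives $\nu(F_B>u\|B\|_F^2/2)\le e^{-N/C}$, uniformly in $B$. By Hölder's inequality and (6),

$$\int\big(e^{F_B}-e^{u\|B\|_F^2/2}\big)_+d\nu\le e^{(1+o(1))u\|B\|_F^2/2}\,e^{-N/C}.$$

Average over $B$ with independent centered Gaussian entries of variance $a'$. The average of $e^{F_B(X')}$ is

$$\Psi(X')=\int\exp\big(\tfrac{a'N}2\|\xi^\top X'\|_F^2\big)d\mu .$$

Since $ua'<1$, the constant $C_0=\mathbb E_Be^{u\|B\|_F^2/2}$ is finite, and $\int(\Psi-C_0)_+d\nu\le Ce^{-N/C}$. Take $G_1=\{\Psi\le C_0+1\}$.

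Next, take $G_2=\{X':\|\Delta^\top X'\|_F\le2N^{-1/2}\}$. We have $\Delta^\top X'=\Delta^\top\Delta+\Delta^\top(X'-\Theta)$. The first term has norm at most $N^{-1/2}$, and the second has mean square at most $CN^{-3/2}$ under $\mu$. Thus $\mu(G_2^c)\le CN^{-1/2}$.

Finally, $X^\top Q^\perp X'=\xi^\top X'+\Delta^\top X'$, and $a(x+2)^2\le a'x^2+C$ for all real $x$. ∎

### A.3 Polynomial Estimators

**Lemma 14.** *Let $(u,v,\phi)$ be bounded random vectors with $\|\phi\|\le1$, and let $(u',v',\phi')$ be an independent copy. Observe $y=u+g_1$ and $z=v+g_2$, with independent standard Gaussian noises. Let $f(y,z)$ be measurable, and polynomial of degree at most $D$ in $z$, where $D\ge1$. Then $\mathbb E\|f-\phi\|^2\ge\mathbb E\|\phi\|^2-\delta$, where*

$$\delta=\sum_{k=0}^D\frac{D^{k/2}}{k!}\Big(\mathbb E\,e^{\langle u,u'\rangle}\langle v,v'\rangle^k\langle\phi,\phi'\rangle\Big)^{1/2}+\sum_{k=1}^D\frac{D^{k/2}}{k!}\Big(\mathbb E\,e^{\langle u,u'\rangle}\langle v,v'\rangle^k\Big)^{1/2}.$$

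*Proof.* Condition on $y$, and set

$$\Gamma_0=\sum_{k=0}^D\frac{D^{k/2}}{k!}\big\|\mathbb E_y[\phi\otimes v^{\otimes k}]\big\|_F,\qquad\Gamma_1=\sum_{k=1}^D\frac{D^{k/2}}{k!}\big\|\mathbb E_y[v^{\otimes k}]\big\|_F .$$

Let $\|\cdot\|_2$ be the $L^2$ norm in $z$ under the standard Gaussian law. The Hermite expansion gives $\|\nabla^kf\|_2\le D^{k/2}\|f\|_2$.

Expand $f(y,g_2+v)$ by Taylor's formula around $g_2$. This gives $\mathbb E_y\langle f,\phi\rangle\le\Gamma_0\|f\|_2$. Averaging over $v$ first and using Jensen's inequality, it also gives $(\mathbb E_y\|f\|^2)^{1/2}\ge(1-\Gamma_1)\|f\|_2$.

Let $\chi\in[0,1]$ be the supremum of $\mathbb E_y\langle f,\phi\rangle/(\mathbb E_y\|f\|^2)^{1/2}$ over such polynomials. Then $\chi(1-\Gamma_1)\le\Gamma_0$, so $\chi\le\Gamma_0+\Gamma_1$. Hence

$$\mathbb E_y\|f-\phi\|^2\ge\mathbb E_y\|\phi\|^2-\chi^2\ge\mathbb E_y\|\phi\|^2-\Gamma_0-\Gamma_1 .$$

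For $w=\phi\otimes v^{\otimes k}$ or $w=v^{\otimes k}$, Bayes' rule and Cauchy–Schwarz give

$$\mathbb E\|\mathbb E_yw\|_F=\mathbb E_g\big\|\mathbb E_{u,w}[e^{\langle u,g\rangle-\|u\|^2/2}w]\big\|_F\le\big(\mathbb E\,e^{\langle u,u'\rangle}\langle w,w'\rangle\big)^{1/2}.$$

Thus $\mathbb E[\Gamma_0+\Gamma_1]\le\delta$. ∎

### A.4 The Barrier

For $p\in\mathbb R_+^d$, let $|p|=\sum_\ell p_\ell$ and $e(p)=\sum_\ell\prod_{k\ne\ell}p_k$. Let $M(p)$ be the symmetric matrix with zero diagonal and entries $M(p)_{kl}=\prod_{i\ne k,l}p_i$. With $p_*=(d-1)^{-1/(d-2)}$, we have $d(p_*-p_*^{d-1})=2\kappa_d$. For $\eta\in(0,1)$, define

$$\Omega=\{p\in\mathbb R_+^d:\ |p|\le dp_*,\ \ |p|-e(p)\le2(1-\eta)\kappa_d\}.$$

**Lemma 15.** *Let $p\in\Omega$, and let $p'\ge p$ coordinatewise.*

1. *We have $e(p)\le|p'|/2$.*
2. *If $p'\notin\Omega$, then $|p'|-e(p)\ge2(1-\eta)\kappa_d$.*
3. *We have $\|M(p)\|\le1-\gamma$, where $\gamma>0$ depends only on $d$ and $\eta$.*

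*Proof.* Maclaurin's inequality gives $e(p)\le d(|p|/d)^{d-1}$. For $|p|\le dp_*$, this is at most both $|p|/(d-1)$ and $dp_*^{d-1}$. This proves the first claim, and the second when $|p'|>dp_*$. In the remaining case, use $e(p)\le e(p')$.

Suppose that $\|M(p)\|\ge1$. The Perron–Frobenius theorem gives a non-zero $v\ge0$ with $M(p)v\ge v$. Since $e$ has non-negative coefficients, for $t\ge0$,

$$e(p+tv)\ge e(p)+t|M(p)v|\ge e(p)+t|v|.$$

Choose $t$ with $|p+tv|=dp_*$. Then $2\kappa_d\le|p+tv|-e(p+tv)\le|p|-e(p)$, which contradicts $p\in\Omega$. Compactness of $\Omega$ gives $\gamma$. ∎

## Appendix B. Proof of Theorem 7

Fix $\eta\in(0,1/6)$ so small that

$$\sum_{j\in J}c_j>c\quad\Longrightarrow\quad(1-6\eta)\sum_{j\in J}c_j>c\qquad\text{for all }J\subset[m]. \tag{7}$$

Write $\mathcal Y=\sqrt N\mathcal T=\sum_j\mathcal S_j+\mathcal N$, where $\mathcal S_j=\sqrt N\mathcal P_j$ and $\|\mathcal S_j\|^2=Ns_j^{2-d}$. The *profile* of block $j$ on a tuple of projectors $Q$ is

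$$p_j(Q)=\big(\|Q^{(\ell)}X_j^{(\ell)}\|_F^2/s_j\big)_{\ell\in[d]}.$$

### B.1 The Disclosure Procedure

We disclose information in rounds $t=0,1,\dots$. Initially $A$ is known, all blocks are *hidden*, and $Q_0=0$. Write $\Pi_t$ for the projector $\Pi^{\le1}$ built from $Q_t$, with $\Pi_{-1}=0$. Write $X_{\rm h}$ for the columns of the currently hidden blocks. Round $t$ has three steps.

1. Disclose $\Pi_t\mathcal Y$.
2. If $t<K$, obtain $Q_{t+1}$ by adding the vectors of request $t+1$ to the ranges of $Q_t$. If $t\ge K$, apply Lemma 12 with $\lambda=\eta N$ to the current conditional law of $X_{\rm h}$. Disclose the resulting $\Theta_t$, and obtain $Q_{t+1}$ by adding its columns. In this case, **stop** if $\|Q_t^\perp\Theta_t\|_F^2\le N^{-1/2}$.
3. Disclose the set of hidden $j$ with $p_j(Q_{t+1})\notin\Omega$. Then disclose $X_j$ for these $j$, which cease to be hidden.

Step 1 answers all requests made so far, so the procedure is well defined. After step 1 of round $K$, the coefficients of the estimator are known. At the start of round $t$, every hidden block has $p_j(Q_t)\in\Omega$.

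We abandon the procedure after $t_{\max}=K+m+\lceil C_1\omega\rceil$ rounds, with $C_1$ a large constant. Note that $t_{\max}\log N\ll Ns$.

The procedure stops before that w.h.p. Indeed, consider a round $t\ge K$ in which it does not stop, and put $\Delta=Q_t^\perp\Theta_t$. By Lemma 12(3), outside an event of probability $e^{-\eta\sqrt N/8}$,

$$\|(Q_{t+1}-Q_t)X_{\rm h}\|_F\ge\frac{\langle X_{\rm h},\Delta\rangle}{\|\Delta\|_F}=\|\Delta\|_F+\frac{\langle X_{\rm h}-\Theta_t,\Delta\rangle}{\|\Delta\|_F}\ge\tfrac12N^{-1/4}.$$

While block $j$ remains hidden, $\|Q_tX_j\|_F^2\le dp_*s_j$. So at most $Cs\sqrt N=C\omega$ such rounds end without disclosing a block, and at most $m$ rounds disclose one.

Let $\tau$ be the stopping round and $J$ the set of disclosed blocks. Let $t_j$ be the round in which block $j$ is disclosed, with $t_j=\tau$ for $j\notin J$. Set $p_j=p_j(Q_{t_j})\in\Omega$ and $p_j'=p_j(Q_{t_j+1})\ge p_j$.

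### B.2 The Prices Add

Let $\Lambda$ be the logarithm of the current conditional density of $X_{\rm h}$, evaluated at its true value. The reference measure is the frame law of $X_{\rm h}$ given the disclosed $X_j$. Initially, $\Lambda\le cNs$ w.h.p.

We follow $\Lambda$ through the procedure. Each bound below fails with conditional probability $O(N^{-2})$. There are $O(t_{\max})=o(N)$ of them, so all hold together w.h.p.

*Step 1.* The disclosed blocks can be subtracted from $\mathcal Y$. By Gaussian conditioning and Lemma 4(2), $\Lambda$ increases by at most

$$\tfrac{1+\eta}2\Big\|(\Pi_t-\Pi_{t-1})\sum_{j:\,t_j\ge t}\mathcal S_j\Big\|_F^2+C\log N .$$

Summed over $t$, the squared norms equal $\sum_{i,j}\langle\Pi_{\min(t_i,t_j)}\mathcal S_i,\mathcal S_j\rangle$. By (4) and Lemma 2, the diagonal term $j$ is at most $Ns_je(p_j)$.

For $i\ne j$, the terms of (4) containing an identity vanish, because $X_i^\top X_j=0$. Both profiles lie in $\Omega$ at round $\min(t_i,t_j)$, so the remaining term is $O(Ns^{2-d}s^d)=o(Ns)$.

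*Step 2.* For $t\ge K$, the density is multiplied by $k(X_{\rm h},\Theta_t)/Z(X_{\rm h})$. Restrict $\Theta_{t-1}$ to the hidden columns, with $\Theta_{K-1}=0$. By Lemma 12(2) and Markov's inequality, $k(X_{\rm h},\Theta_{t-1})/Z(X_{\rm h})\le N^2$. The increase of $\Lambda$ is thus at most

$$\log k(X_{\rm h},\Theta_t)-\log k(X_{\rm h},\Theta_{t-1})+2\log N .$$

The function $\log k$ is a sum over blocks, and the terms of each block telescope. The columns of $\Theta_{t_j}$ lie in the ranges of $Q_{t_j+1}$. Hence block $j$ contributes at most $\frac{\eta N}2\|Q_{t_j+1}X_j\|_F^2=\frac{\eta N}2s_j|p_j'|$ in total. If $t_j<K$, it contributes nothing.

*Step 3.* Disclosing the set multiplies the density by the inverse of its conditional probability. This factor has mean at most $2^m$, so it adds at most $C\log N$ to $\Lambda$.

Disclosing the columns divides the density by their marginal density. By Lemma 4(1), this subtracts at least $\frac{(1-\eta)N}2s_j|p_j'|$ for each block concerned, up to an error $O(t_{\max}+\log N)$. This happens at most $m$ times.

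Adding these contributions, at the stopping time,

$$\Lambda\le cNs+\frac N2\sum_js_j\big[(1+\eta)e(p_j)+\eta|p_j'|\big]-\frac{(1-\eta)N}2\sum_{j\in J}s_j|p_j'|+o(Ns). \tag{8}$$

Lemma 4(1) also gives $\Lambda\ge\frac{(1-\eta)N}2\sum_{j\notin J}s_j|p_j'|-o(Ns)$. Therefore

$$\frac12\sum_js_j\big[(1-2\eta)|p_j'|-(1+\eta)e(p_j)\big]\le(c+o(1))s. \tag{9}$$

By Lemma 15(1), each bracket in (9) is at least

$$(1-5\eta)\big(|p_j'|-e(p_j)\big)\ge(1-5\eta)|p_j'|/2\ge0 .$$

For $j\in J$, Lemma 15(2) bounds it below by $2(1-6\eta)\kappa_d$. Thus $(1-6\eta)\sum_{j\in J}c_j\le c+o(1)$. Moreover, (9) shows that all $|p_j'|$ are bounded. With (7) and (8), we conclude that w.h.p.

$$\sum_{j\in J}c_j\le c\qquad\text{and}\qquad\Lambda\le CNs. \tag{10}$$

### B.3 The Hidden Blocks Cannot Be Estimated

At the stopping time, let $\mu$ be the conditional law of $X_{\rm h}$, let $\nu$ be its reference frame law, and let $Q=Q_\tau$. Lemma 13 applies with $\Theta=\Theta_\tau$ and $a=1-\gamma/2$, where $\gamma$ comes from Lemma 15. Put $G=G_1\cap G_2$. Since $s\to0$,

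$$\mathbb P(X_{\rm h}\notin G_1,\ \Lambda\le CNs)\le e^{CNs-N/C}\to0 .$$

Hence $X_{\rm h}\in G$ w.h.p. By Markov's inequality, also $\mu(G)\ge1/2$ w.h.p.

Disclose whether $X_{\rm h}\in G$. Call the outcome *good* if the procedure stopped, $\sum_{j\in J}c_j\le c$, $\mu(G)\ge1/2$ and $X_{\rm h}\in G$. This event is determined by the disclosed information, and it holds w.h.p.

Condition on a good outcome. The law of $X_{\rm h}$ is now $\mu(\cdot\mid G)\le2\mu$. Let $X,X'$ be independent samples from it, and set $R=X^\top Q^\perp X'$ and $\rho=\sqrt N\|R\|_F$. Lemma 13 gives

$$\mathbb E\,e^{(1-\gamma/2)\rho^2/2}\le C. \tag{11}$$

All profiles of both samples on $Q$ lie in $\Omega$ almost surely, because this fact has been disclosed.

Let $\mathcal S=\sum_{j\notin J}\mathcal S_j$, and set

$$u=\Pi^{=2}\mathcal S,\qquad v=\Pi^{\ge3}\mathcal S,\qquad\phi=\mathcal S/(\beta\sqrt N).$$

By Gaussian conditioning, the undisclosed part of $\mathcal Y$ amounts to observations of $u$ and $v$ in independent standard Gaussian noise. The tensor $f=(\hat{\mathcal P}-\sum_{j\in J}\mathcal P_j)/\beta$ is a polynomial of degree at most $D$ in these observations. It satisfies $f-\phi=(\hat{\mathcal P}-\mathcal P)/\beta$, and $\|\phi\|_F^2\ge1-\Phi(c)$. We may assume $D\ge1$. It remains to show that $\delta\to0$ in Lemma 14.

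*Terms with two factors $Q^\perp$.* Fix hidden blocks $i$ of $X$ and $j$ of $X'$, with profiles $p$ and $\tilde p$ on $Q$. Let $x_k$ be the Frobenius norm of the $(i,j)$ block of $R^{(k)}$. We have

$$\|X_i^{(\ell)\top}Q^{(\ell)}X_j'^{(\ell)}\|_*\le\sqrt{s_ip_\ell\,s_j\tilde p_\ell}.$$

By Lemma 2 and Lemma 15(3), this pair contributes to $\langle u,u'\rangle$ at most

$$N\sum_{k<l}x_kx_l\sqrt{M(p)_{kl}M(\tilde p)_{kl}}\le\frac N4\,x^\top\big(M(p)+M(\tilde p)\big)x\le\frac{(1-\gamma)N}2\|x\|^2 .$$

Summing over pairs gives $\langle u,u'\rangle\le(1-\gamma)\rho^2/2$.

*Remaining terms.* In the same way, a term with $n\ge3$ factors $Q^\perp$ is at most $CNs^{2-d}s^{d-n}(\rho/\sqrt N)^n$ in absolute value. Hence

$$|\langle v,v'\rangle|\le C\sum_{n=3}^d\omega^{2-n}\rho^n .$$

We also have $|\langle\phi,\phi'\rangle|\le\|X^{(1)\top}X'^{(1)}\|\le Cs+\rho/\sqrt N\le Cs(1+\rho)$.

By (11), for $0\le k\le D\le\omega^2$,

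$$\mathbb E\,e^{\langle u,u'\rangle}(1+\rho)|\langle v,v'\rangle|^k\le C\sup_{\rho\ge0}e^{-\gamma\rho^2/4}(1+\rho)\Big(C\sum_{n=3}^d\omega^{2-n}\rho^n\Big)^k\le C\Big(\frac{Ck^{3/2}}\omega\Big)^k .$$

The last step uses $\sup_\rho e^{-\gamma\rho^2/8}\rho^{nk}\le(Ck)^{nk/2}$ and $\sqrt k\le\omega$. Since $k!\ge(k/e)^k$ and $D\ll\omega$,

$$\delta\le C\sqrt s+C\sum_{k\ge1}(CD/\omega)^{k/2}\to0,$$

uniformly over good outcomes. Lemma 14 bounds the conditional relative error below by $1-\Phi(c)-o(1)$. Good outcomes have probability tending to one, which proves the theorem. ∎

## Appendix C. Proof of Theorem 9

In this appendix and the next, $O(\cdot)$ and $o(\cdot)$ are meant in probability.

### C.1 The Prior Information

Let $J$ attain the maximum in (3). Fix a small $\varepsilon>0$ and set $\alpha=2(1+\varepsilon)\kappa_d/d$. For each $j\in J$, choose unit vectors $a_1,\dots,a_d$ in block $j$ with $\mathcal H_j(a_1,\dots,a_d)=\|\mathcal H_j\|$. By optimality,

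$$\mathcal H(a_1,\dots,a_{\ell-1},\cdot,a_{\ell+1},\dots,a_d)=\|\mathcal H_j\|\,a_\ell. \tag{12}$$

The prior information consists of the following vectors, each with its own standard Gaussian noise $g$:

- a *seed* $y_{j,\ell}=\sqrt{\alpha s_j}\,X^{(\ell)}a_\ell+g/\sqrt N$ for each $j\in J$ and $\ell\in[d]$;
- a *marker* $\sqrt{\varepsilon s}\,x+g/\sqrt N$ for each column $x$ of each $X^{(\ell)}$.

By Lemma 4(2), for any $\eta>0$ its cost is at most $(1+\eta)Ns\big[(1+\varepsilon)c+\frac\varepsilon2\sum_\ell r_\ell\big]+C\log N$. This is below $c'Ns$ for small $\varepsilon$ and $\eta$.

We also split the noise. Given positive weights $\theta_i$ summing to one and independent standard Gaussian tensors $\mathcal G_i$, set

$$\mathcal T_i=\mathcal T+N^{-1/2}\Big(\mathcal G_i/\sqrt{\theta_i}-\sum_k\sqrt{\theta_k}\,\mathcal G_k\Big).$$

A covariance computation shows that $\mathcal T_i=\mathcal P+(\theta_iN)^{-1/2}\mathcal N_i$, with the $\mathcal N_i$ independent and standard Gaussian. A contraction of such a *copy* requires one contraction of $\mathcal T$.

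Choose $\theta_0=\theta<1$ with

$$\alpha>\max_{p\ge0}(p-\theta p^{d-1})=2\kappa_d\theta^{-1/(d-2)}/d .$$

The remaining weight is shared equally among the boundedly many copies used in Section C.3. Starting from $p_{-1}=0$, the sequence (5) is strictly increasing and tends to infinity. We now treat each $j\in J$ separately.

### C.2 Crossing the Barrier

Set $u_\ell^{-1}=0$ and $u_\ell^0=\sqrt\alpha\,y_{j,\ell}$. Let $Q_t^{(\ell)}$ project onto the span of $u_\ell^0,\dots,u_\ell^t$. Define

$$w_\ell^t=\bigotimes_{k\ne\ell}u_k^t-\bigotimes_{k\ne\ell}u_k^{t-1},\qquad u_\ell^{t+1}=u_\ell^t+\theta\,Q_t^{(\ell)\perp}T_0^{(\ell)}w_\ell^t .$$

We claim that, for each fixed $t$,

$$\|u_\ell^t\|^2=p_t+o(1),\qquad X^{(\ell)\top}u_\ell^t=\sqrt{s_j}\,(p_ta_\ell+o(1)). \tag{13}$$

This holds for $t=0$, because $N^{-1/2}\ll\sqrt s\ll1$. Assume it up to $t$.

Since $Q_{t-1}^{(k)}u_k^t=u_k^{t-1}$, the tensor $w_\ell^t$ is annihilated by $\bigotimes_{k\ne\ell}Q_{t-1}^{(k)}$. It follows that

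$$\theta\|w_\ell^t\|^2=\theta(p_t^{d-1}-p_{t-1}^{d-1})+o(1)=p_{t+1}-p_t+o(1).$$

The iterates up to $t$ depend on $\mathcal N_0$ only through its projection $\Pi^{\le1}$ for $Q_{t-1}$. The new increment uses components with at least two factors $Q_{t-1}^\perp$. By Gaussian conditioning, its noise part is $\sqrt{\theta/N}\,\|w_\ell^t\|\,Q_t^{(\ell)\perp}g$, with $g$ conditionally standard Gaussian. This part has squared norm $p_{t+1}-p_t+o(1)$, and its image under $X^{(\ell)\top}$ is $O(N^{-1/2})$.

By (12), (13) and $\beta\|\mathcal H_j\|s_j^{(d-2)/2}=1$, the signal part is

$$\sqrt{s_j}\,Q_t^{(\ell)\perp}X^{(\ell)}\big((p_{t+1}-p_t)a_\ell+o(1)\big).$$

The earlier increments are orthogonal and have norms bounded below, so (13) gives $\|Q_tX\|_F^2=O(s)=o(1)$. This proves (13) at $t+1$.

Now contract $\mathcal T_0$ on the normalized vectors $u_3^t,\dots,u_d^t$. The result is the matrix

$$F=p_t^{(d-2)/2}X^{(1)}(\Gamma+o(1))X^{(2)\top}+E,\qquad\Gamma=\mathcal H_j(\cdot,\cdot,a_3,\dots,a_d)/\|\mathcal H_j\|.$$

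Here $\|\Gamma\|=1$, and $\|E\|\le\|\mathcal N_0\|/\sqrt{\theta N}\le C_2$ w.h.p., with $C_2$ independent of $t$. Fix $t$ with $p_t^{(d-2)/2}\ge8C_2$.

A random unit vector has overlap at least $1/N$ with a top left singular vector of $F$ w.h.p. So $O(\log N)$ power iterations give a unit vector $v$ with $\|F^\top v\|\ge\|F\|/2$. Each product with $F$ or $F^\top$ is one contraction. It follows that $\|\Gamma^\top X^{(1)\top}v\|\ge1/4$ w.h.p. Thus $z=X_j^{(1)\top}v$ satisfies $1/4\le\|z\|\le1$.

### C.3 Spreading Through the Block

A *slice* from mode $k$ to mode $\ell\ne k$ is a matrix obtained from $\mathcal H_j$ by fixing an index of block $j$ in each of the other $d-2$ modes.

For $z\ne0$, let $W_\ell$ be the span of its images under all non-empty products of slices leading from mode $1$ to mode $\ell$. We claim that $W_\ell$ is the whole $\ell$-th singular subspace of $\mathcal H_j$.

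Slices map $W_k$ into $W_\ell$. So $\mathcal H_j$ vanishes whenever one argument lies in $W_k$ and another is orthogonal to $W_\ell$. It is therefore the sum of its components on $\bigotimes_\ell W_\ell$ and $\bigotimes_\ell W_\ell^\perp$. By full multilinear rank, some $W_\ell$ is non-zero, and then so is the first component. Indecomposability forces the second to vanish, and full rank gives the claim.

Fix a finite list of products of slices which spans all such products. We implement each slice $\Gamma'$ as follows. Given a vector $v$ in mode $k$ with $\|v\|=O(1)$, contract an unused copy on $v$ and on the $d-2$ markers of the fixed indices. Multiply the result by $\varepsilon^{-(d-2)/2}$. Since $\beta s^{(d-2)/2}=1$ and the noise is independent of the vectors used, the output $v'$ satisfies

$$\|v'\|=O(1),\qquad X^{(\ell)\top}v'=\Gamma'X^{(k)\top}v+o(1).$$

Here $\Gamma'$ is extended by zero outside block $j$. The other blocks do not contribute, because at least one marker is used.

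Apply every product in the list to the vector $v$ of Section C.2. Collect the outputs in mode $\ell$ in a matrix $U^{(\ell)}$. Then $X^{(\ell)\top}U^{(\ell)}=Z_\ell(z)+o(1)$, where $Z_\ell(z)$ is linear in $z$ and has column space $W_\ell$. Since $\|\mathcal N\|/\sqrt N=O(1)=o(\beta)$,

$$\beta^{-1}T^{(\ell)}\bigotimes_{k\ne\ell}U^{(k)}=X^{(\ell)}H^{(\ell)}\bigotimes_{k\ne\ell}Z_k(z)+o(1).$$

The main term has the same column space as $X_j^{(\ell)}$. Its smallest non-zero singular value is bounded below on the compact set $1/4\le\|z\|\le1$. The corresponding dominant left singular subspace of the left-hand side therefore converges to the span of $X_j^{(\ell)}$.

Projecting $\mathcal T$ onto these subspaces gives $\mathcal P_j+o(\beta)$. Sum over $j\in J$, and project the result onto the Frobenius ball of radius $\beta$. By bounded convergence, the relative mean squared error tends to $1-\Phi(c)$. The procedure uses $O(\log N)$ contractions, each costing $O(N^d)$ operations. ∎

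## Appendix D. Proof of Theorem 11

Set $\alpha_0=0$, so that $(d-1)\alpha_i=1+\alpha_{i-1}$ for $i\ge1$.

*Lower bound.* Let $Q_i$ project onto the spans of the vectors in the first $i$ batches, and let $Q_{t+1}$ include the output as well. Put $q_i=\|Q_iX\|_F^2$. Disclose $A$ and then, successively, the projections $\Pi^{\le1}\mathcal T$ for $Q_1,\dots,Q_t$.

By (4) and Lemma 2, the projection of $\sqrt N\mathcal P$ for $Q_i$ has squared norm at most $dN\beta^2q_i^{d-1}$. The tuple $Q_{i+1}$ is determined by the first $i$ disclosures. Both parts of Lemma 4 then give, w.h.p.,

$$q_{i+1}\le C\Big(\frac{b_N+\log N}N+\beta^2q_i^{d-1}\Big),\qquad 0\le i\le t,\quad q_0=0 .$$

The first term is $o(\beta^{-2\alpha_t})$, because $N\beta^{-2\alpha_t}\ge Ns\gg\log N$. By induction, $q_i=o(\beta^{-2\alpha_{t+1-i}})$ for $1\le i\le t+1$. In particular, $q_{t+1}=o(1)$.

*Upper bound.* Let $\chi\to\infty$ slowly, and set $\mu_i=\chi^{(d-1)^i}\beta^{-\alpha_{t-i}}$. Then $\mu_{i+1}=\beta\mu_i^{d-1}$ and $\mu_t\to\infty$. We can arrange that $N\mu_0^2\ll b_N$ and $N^{-1/2}\ll\mu_i\ll1$ for $i<t$.

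Take as prior information $U_0=\mu_0X+G/\sqrt N$, with $G$ standard Gaussian. By Lemma 4(2), it costs at most $b_N$. Split $\mathcal T$ into $t$ copies of equal weight. With $H^{(\ell)+}$ a right inverse of $H^{(\ell)}$, iterate

$$U_{i+1}^{(\ell)}=T_i^{(\ell)}\Big(\bigotimes_{k\ne\ell}U_i^{(k)}\Big)H^{(\ell)+},\qquad0\le i<t .$$

Suppose that $\|U_i\|_F=O(1)$ and $X^\top U_i=\mu_i(I+o(1))$, as holds for $i=0$. Then $U_{i+1}=\mu_{i+1}X(I+o(1))+E$. Independence of the copy gives $\|E\|_F=O(1)$ and $\|X^\top E\|_F=O(N^{-1/2})$. The induction thus continues up to $i=t-1$, and the last step gives $U_t=\mu_t(X+o(1))$. Orthonormalizing its columns proves the claim. ∎

## References

E. Bolthausen. A Morita type proof of the replica-symmetric formula for SK. In *Statistical Mechanics of Classical and Disordered Systems*. Springer, 2019.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

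I. Csiszár. On an extremum problem of information theory. *Studia Scientiarum Mathematicarum Hungarica*, 9, 1974.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

D. Fu, C. Jones, Y. Sohn and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.

D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

J. Huang, D. Z. Huang, Q. Yang and G. Cheng. Power iteration for tensor PCA. *Journal of Machine Learning Research*, 23, 2022.

M. Khoury. Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030, 2026.

P. K. Kothari and J. Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061, 2025.

D. Kunisky, C. Moore and A. S. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.

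H. Lebeau, F. Chatelain and R. Couillet. A random matrix approach to low-multilinear-rank tensor approximation. *Journal of Machine Learning Research*, 26, 2025. arXiv:2402.03169.

T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborová. Statistical and computational phase transitions in spiked tensor estimation. *ISIT*, 2017.

Z. Li. A smooth computational transition in tensor PCA. arXiv:2509.09904, 2025.

Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988, 2026.

B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11, 1983.

E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.

T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50, 2022.

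M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.

K. Tsirkas, L. Wang and I. Zadik. The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds. arXiv:2603.20070, 2026.

A. S. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. *IEEE Transactions on Information Theory*, 64, 2018.
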